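# When Minimizing Reconstructability Makes Knockoffs Powerless

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spector and Janson (2022) proposed choosing knockoffs so that no feature can be reconstructed from the other features and the knockoffs. They defined two criteria for arbitrary designs, minimum variance-based reconstructability (MVR) and maximum entropy (ME), and asked whether either should be preferred. We show that each can fail badly, on a class of designs where the other has the optimal worst-case rate. Consider the fraction of a feature's conditional variance that survives conditioning on the knockoffs. With $p$ features, the best guarantee any construction can give every feature is of order $1/p$. MVR attains it on nondegenerate binary designs, but has no positive guarantee on Gaussian designs. ME attains it on nondegenerate Gaussian designs, but can leave an exponentially small fraction on binary designs, and we give nearly matching bounds on the exponent. For one balanced binary feature that is equally correlated with uncorrelated, conditionally Gaussian covariates, the collapse of exact ME knockoffs begins precisely at squared multiple correlation $1/2$. Finally, consider Gaussian linear models with bounded random coefficients, a constant fraction of non-nulls, and sample size $p\ll n=e^{o(p)}$. For each criterion we construct designs on which every feature statistic has power tending to zero, while the other criterion achieves power tending to one.

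## 1 Introduction

The model-X knockoff filter (Candès et al., 2018) selects features by comparing each $X_j$ with a synthetic control $\tilde X_j$. Every valid choice of controls gives false discovery rate (FDR) control, so the choice should be made for power. Spector and Janson (2022) showed that the standard choice, which minimizes the correlations between features and knockoffs by a semidefinite program (SDP), can be powerless. They recommended minimizing reconstructability instead, through the MVR or ME criterion.

Their evidence has three parts. MVR knockoffs are consistent for low-dimensional Gaussian linear models with eigenvalues bounded below (their Theorem 3.1). ME knockoffs for discrete features avoid exact reconstruction whenever it can be avoided (their Lemma 3.2). In simulations, the two criteria behave almost identically and never lose much to SDP knockoffs.

We determine how far these findings extend. Let

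$$v_j=\mathbb E\operatorname{Var}(X_j\mid X_{-j},\tilde X),\qquad \bar v_j=\mathbb E\operatorname{Var}(X_j\mid X_{-j}).$$

The first quantity is Spector and Janson's measure of how hard $X_j$ is to reconstruct. The second is its value before knockoffs are added. Thus $v_j/\bar v_j\in[0,1]$ isolates the effect of the knockoffs.

| | Gaussian designs | Binary designs |
|---|---|---|
| Best possible construction | $\Theta(1/p)$ | $\Theta(1/p)$ |
| ME | $\Theta(1/p)$ | exponentially small in $p$, even with $\bar v_j$ bounded below |
| MVR | arbitrarily small, for each $p\ge3$ | $\Theta(1/p)$ |

*Table 1: The worst case of $v_j/\bar v_j$ over features and over designs with all $\bar v_j>0$.*

Each criterion fails on the class of designs for which it had a guarantee. The failures are severe enough to remove all power.

### 1.1 Contribution

**Exponential reconstructability of ME knockoffs.**

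- For any design with a binary feature, under finite-entropy conditions, we bound from both sides the probability that the ME knockoff differs from that feature (Theorem 2.1).
- This gives a sharp phase transition in a well-conditioned discriminant model (Theorem 2.2). In one instance there are 100 uncorrelated covariates, each with correlation about $0.077$ with a binary feature. The ME knockoff of that feature differs from it with probability below $1.4\times10^{-11}$.
- We give a quantitative form of Spector and Janson's Lemma 3.2 for binary designs, and examples showing that its exponent is nearly optimal (Theorem 2.3).
- On binary designs with identity covariance, ME knockoffs can be powerless at any prescribed sample size $p\ll n=e^{o(p)}$, while MVR knockoffs are consistent (Theorem 2.4).

**A guarantee and a counterexample for MVR knockoffs.**

- On every binary design with all $\bar v_j>0$, MVR knockoffs satisfy $v_j\ge\bar v_j/(2\sqrt2\,p)$ for all $j$. This is optimal up to the constant (Theorem 3.1).
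- Appending one near-duplicate feature to any nondegenerate Gaussian design can make the MVR knockoffs of all the remaining features nearly exact copies (Corollary 3.3). In the resulting example MVR knockoffs are powerless, while both SDP and ME knockoffs are consistent (Theorem 3.4).

The power statements concern the linear setting of Section 1.3. For non-Gaussian designs we study the exact MVR and ME knockoffs that Spector and Janson define, rather than their second-order approximations.

### 1.2 Notation

A *design* is the law of $X\in\mathbb R^p$, and $\Sigma=\operatorname{Cov}(X)$ is always finite. A *binary* feature takes values in $\{-1,1\}$. Bold letters stack $n$ i.i.d. observations. We write $H$ for entropy, $D$ for Kullback–Leibler divergence and $\Phi$ for the standard normal distribution function. Logarithms are natural.

For binary $X_j$, let $r_j$ be the smallest probability of error in predicting $X_j$ from $X_{-j}$. Then $2r_j\le\bar v_j\le4r_j$.

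### 1.3 Review of knockoffs and reconstructability

A *knockoff law* is a law of $[X,\tilde X]$ that has the given design as its first marginal and is invariant under swapping $X_j$ with $\tilde X_j$, for each $j$. Knockoffs are sampled independently of $Y$ given $X$. Every knockoff law has covariance

$$G_S=\begin{bmatrix}\Sigma&\Sigma-S\\ \Sigma-S&\Sigma\end{bmatrix},\qquad S=\operatorname{diag}(s),\quad 0\preceq S\preceq2\Sigma .$$

In particular $v_j\le\mathbb E(X_j-\tilde X_j)^2=2s_j$.

An *MVR law* minimizes $\sum_j1/v_j$ over knockoff laws. An *ME law* maximizes the entropy of $[X,\tilde X]$. For Gaussian designs we take $[X,\tilde X]$ jointly Gaussian, so these criteria minimize, respectively,

$$\operatorname{Tr}S^{-1}+\operatorname{Tr}(2\Sigma-S)^{-1}\qquad\text{and}\qquad-\log\det S-\log\det(2\Sigma-S).$$

Both minimizers are unique and lie in the interior of the feasible set. With unit variances, SDP knockoffs minimize $\sum_j|1-s_j|$.

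The following elementary fact gives the first row of Table 1.

**Proposition 1.1.** *Every design has a knockoff law with $v_j\ge\bar v_j/p$ for all $j$. For each $p\ge2$, there are a Gaussian design and a binary design, with all $\bar v_j>0$, on which every knockoff law has $\min_jv_j/\bar v_j\le8/p$.*

A *feature statistic* is a function $W=w([\mathbf X,\tilde{\mathbf X}],\mathbf y)\in\mathbb R^p$ such that swapping the columns $\mathbf X_j$ and $\tilde{\mathbf X}_j$ negates $W_j$ and preserves the other coordinates. At FDR level $q$ the filter selects $\hat S=\{j:W_j\ge\hat t\}$. Here $\hat t$ is the smallest nonzero value $t$ among the $|W_j|$ for which

$$1+\#\{j:W_j\le-t\}\le q\,\#\{j:W_j\ge t\},$$

and $\hat t=\infty$ if there is none. $\operatorname{Power}(w,\beta)$ is the expected fraction of non-nulls selected.

**The linear setting.** We use the response model of Spector and Janson's consistency theorem. Fix $q\in(0,1)$, $\sigma>0$ and $\nu\in(0,1]$, and let $Y\mid X\sim\mathcal N(X\beta,\sigma^2)$. The support of $\beta$ is a uniformly random set of size $\lceil\nu p\rceil$, and its nonzero entries are i.i.d. $\mathrm{Unif}(-1,1)$. As $p\to\infty$, we call a sequence of knockoff laws

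- *powerless* if $\sup_w\operatorname{Power}(w,\beta)\to0$ uniformly over such $\beta$, where $w$ may depend on $\beta$;
- *consistent* if $\operatorname{Power}(w,\beta)\to1$ in probability for the statistic $W_j=(|\mathbf X_j^\top\mathbf y|-|\tilde{\mathbf X}_j^\top\mathbf y|)/n$.

### 1.4 Related literature

Barber and Candès (2015) introduced knockoffs and the SDP construction. Candès et al. (2018) suggested minimizing mutual information. Gimenez and Zou (2019) implemented this for Gaussian designs, with an example in which it beats SDP knockoffs. Spector and Janson (2022) introduced MVR and studied both criteria for general designs. Their Section 3.2 asks how the two compare, and notes that their case for ME may not extend beyond Gaussian features. Our results answer both points.

Later work extends the criteria to groups (Chu et al., 2023) and optimizes the statistic for given knockoffs (Spector and Fithian, 2022). We know of no earlier theorem separating the power of MVR and ME knockoffs.

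The closest negative results are of two kinds. Li and Fithian (2021) identify designs on which all fixed-X knockoffs are powerless. In our examples good knockoffs exist, and the criterion fails to choose them. The Gaussian half of Proposition 1.1 is essentially their example, and our Lemma A.1 is in the spirit of their bounds. Liu and Rigollet (2019) observe that one duplicated pair ruins equicorrelated knockoffs, which force all $s_j$ to be equal. We show that a near-duplicate pair can also ruin MVR knockoffs, which impose no such constraint.

Our analysis of ME laws rests on the information geometry of Csiszár (1975).

### 1.5 Outline

Section 2 treats ME knockoffs and Section 3 treats MVR knockoffs. Section 4 discusses limitations and open questions. All proofs are in the appendices.

## 2 Maximizing entropy can make binary features reconstructable

### 2.1 How often ME knockoffs change a binary feature

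Write $X=(T,Z)$, where $T$ is binary and $\pi_t=\mathbb P(T=t)>0$. One valid construction copies $T$ and uses the ME knockoffs of $Z$ within each class. The next theorem shows that this construction predicts how the true ME law treats $T$.

**Theorem 2.1.** *Suppose the two laws of $Z\mid T=t$ have finite entropy with respect to a common product measure, and each has a knockoff law of finite entropy. Let $f_t(z,\tilde z)$ be the density of the ME law for $Z\mid T=t$, and put*

$$\kappa=2\int\sqrt{\pi_+f_+\,\pi_-f_-},\qquad\theta=\int\min(\pi_+f_+,\pi_-f_-).$$

*Then $X$ has a unique ME law, and under it (with $0/0=0$)*

$$\frac{\kappa^3}{48}\le\frac{\theta^2}{3\kappa}\le\mathbb P(\tilde T\ne T)\le\frac{\kappa}{1+\kappa}.$$

So if the within-class knockoffs reveal $T$, the ME law does little to prevent this. Concealing $T$ would gain at most one bit, and could cost entropy in every coordinate of $Z$. For a Gaussian feature the term $\log s_j$ is a barrier against this outcome. A binary feature has no such barrier.

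### 2.2 A phase transition for one binary feature and Gaussian covariates

Fix $\rho\in(0,1)$ and let $p=d+1$. Consider the design

$$T\sim\mathrm{Unif}\{-1,1\},\qquad Z\mid T\sim\mathcal N(T\mu,\ I_d-\mu\mu^\top),\qquad\mu=\sqrt{\rho/d}\,\mathbf 1_d. \tag{1}$$

The covariates are uncorrelated, $T\mid Z$ follows a logistic model, and $\rho$ is the squared multiple correlation of $T$ with $Z$. One can think of $T$ as a treatment that depends weakly on each of many covariates.

The design does not degenerate as $d$ grows. The eigenvalues of $\Sigma$ lie in $[1-\sqrt\rho,1+\sqrt\rho]$. The best prediction of $T$ from $Z$ is wrong with probability $\Phi(-\sqrt{\rho/(1-\rho)})$.

**Theorem 2.2.** *Let $\varepsilon_d=\mathbb P(\tilde T\ne T)$ under the ME law for design (1), with $\rho$ fixed.*

1. *If $\rho<1/2$, then $\inf_d\varepsilon_d>0$.*
2. *If $\rho=1/2$, then $\log(1/\varepsilon_d)\sim\sqrt{d/2}$.*
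3. *If $\rho>1/2$ and $c_\rho=\frac{2\rho-1}{2(1-\rho)}$, then $\varepsilon_d\le e^{-c_\rho d}$ for every $d$, and $\log(1/\varepsilon_d)=c_\rho d+O(\log d)$.*

*In contrast, for every $\rho$ and $d$ there is a knockoff law under which all $p$ features satisfy*

$$v_j\ge\min\Big\{(1-\rho)^2,\ 2\Phi\big(-\sqrt{2\rho/(1-\rho)}\big)\Big\}.$$

If the column $\tilde{\mathbf T}$ equals $\mathbf T$, its feature statistic must be zero. Hence ME knockoffs select $T$ with probability at most $n\varepsilon_d$, for every response and every statistic.

For example, take $\rho=0.6$ and $d=100$. The best prediction of $T$ from $Z$ is wrong 11% of the time, but $\varepsilon_d\le e^{-25}$. With a million observations, $T$ is selected with probability below $1.4\times10^{-5}$, however large its effect. The last part of the theorem shows that a dimension-free guarantee for every feature was available.

### 2.3 The worst case for binary designs

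Spector and Janson's Lemma 3.2 gives only positivity of conditional variances. We now quantify it.

**Theorem 2.3.**

1. *For every binary design and every $j$ with $r_j>0$, the ME law satisfies $v_j\ge2^{-(p+1)/(2r_j)}$.*
2. *For each $r\in\{1/3,1/4,1/5,\dots\}$, there are binary designs with $p\to\infty$ and $r_1\to r$ whose ME laws satisfy*
$$v_1=2^{-(1-r+o(1))\,p/(2r)}.$$

The two exponents agree up to the factor $1-r$. In particular, the constant $1/2$ in the first exponent cannot be replaced by a smaller universal constant. On the same designs, Proposition 1.1 gives $v_1\ge2r_1/p$.

### 2.4 Main result on the power of ME knockoffs

The examples so far lose a single feature. ME knockoffs can also lose almost all features at once.

**Theorem 2.4.** *Let $n=n(p)$ satisfy $p=o(n)$ and $\log n=o(p)$. There is a sequence of binary designs with mean zero and $\Sigma=I_p$ such that, in the linear setting, ME knockoffs are powerless and every sequence of MVR laws is consistent.*

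In this design the features form blocks, and a valid knockoff can change only one block per observation. One block is about twice as large as each of the others, but holds only $o(p)$ features. The ME law changes the other blocks exponentially rarely. Choosing the block at random avoids the problem.

## 3 MVR knockoffs protect binary features but can fail for Gaussian ones

### 3.1 An optimal guarantee for binary designs

Comparing an MVR law with the construction in Proposition 1.1 gives only $1/v_j\le p\sum_k1/\bar v_k$. That bound is useless when some other feature is nearly determined by the rest. For binary designs the dependence on the other features can be removed.

**Theorem 3.1.** *For every binary design with all $\bar v_k>0$, every MVR law satisfies*

$$v_j\ge\frac{\bar v_j}{2\sqrt2\,p}\qquad\text{for all }j.$$

*For features with values in $\{0,1,\dots,K\}$, the same holds with denominator $2\sqrt2\,Kp$.*

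The proof uses the fact that a nearly determined binary feature is uncertain only on a rare event. The MVR criterion may give that feature a huge weight, but can improve the other features outside the rare event. A nearly determined Gaussian feature is slightly uncertain everywhere, and this changes the answer.

### 3.2 One near-duplicate pair can spoil every other feature

**Proposition 3.2.** *Let $X\sim\mathcal N(0,\Sigma)$ with $\Sigma\succ0$, and write $\mathbb E[X_k\mid X_{-k}]=\sum_{j\ne k}\alpha_jX_j$. For any $i\ne k$ with $\alpha_i\ne0$, MVR knockoffs satisfy*

$$\sum_{j\ne i,k}\alpha_j^2s_j\le2\bar v_k\sqrt{1+\alpha_i^{-2}}\sum_{j\ne i,k}|\alpha_j|.$$

To apply this, let $p\ge3$ and $d=p-2$. Start from any nondegenerate centered Gaussian vector $(X_1,\dots,X_{p-1})$ with unit variances, and append

$$X_p=\frac1\omega\Big[X_{p-1}+\delta\Big(\sum_{j=1}^dc_jX_j+\zeta\Big)\Big]. \tag{2}$$

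Here $\delta>0$, the noise $\zeta\sim\mathcal N(0,1)$ is independent, and $\omega$ makes the variance one. Thus $X_p$ is a second measurement of $X_{p-1}$, and the small change between the two is correlated with the other features.

**Corollary 3.3.** *In design (2), $\bar v_1,\dots,\bar v_d$ do not depend on $\delta$, while MVR knockoffs satisfy*

$$\sum_{j=1}^dc_j^2s_j\le2\delta\|c\|_1\sqrt{1+\omega^{-2}}.$$

*In particular, $v_j/\bar v_j=O(\delta)$ as $\delta\to0$ for every $j\le d$ with $c_j\ne0$.*

The pair contributes order $\delta^{-2}$ or more to the MVR loss. To reduce that term, the criterion gives up on the other features.

**Theorem 3.4.** *In design (2), let $X_1,\dots,X_{p-1}$ be independent and $c_j=d^{-1/2}$, so that $\bar v_j=d/(d+1)$ for $j\le d$. Suppose $p=o(n)$ and $\delta=o(1/(n\sqrt p))$. Then, in the linear setting, MVR knockoffs are powerless, while SDP knockoffs and ME knockoffs are consistent.*

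So the eigenvalue condition in Spector and Janson's consistency theorem cannot be dropped, even if deleting one feature leaves an independent design. The ordering of MVR and SDP knockoffs seen in their simulations can also reverse completely.

For comparison, the remaining entry of Table 1 is a short consequence of the first-order conditions.

**Proposition 3.5.** *For every Gaussian design with $\Sigma\succ0$, ME knockoffs satisfy $v_j=s_j\ge2\bar v_j/(p+1)$ for all $j$.*

## 4 Discussion

Neither criterion dominates the other. Judged by the worst-protected feature, ME is the safe choice for Gaussian designs and MVR is the safe choice for binary designs. This bears on Spector and Janson's question of how to compute exact ME knockoffs for discrete features: even a perfect solver can return powerless knockoffs. A simple safeguard is to mix any knockoff law equally with the law of Proposition 1.1. By concavity this at most halves each $v_j$, and it guarantees $v_j\ge\bar v_j/(2p)$.

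Our examples differ in how realistic they are. Design (1) is a standard discriminant model and fails at moderate dimension. Theorem 2.4 uses parity constraints. Theorem 3.4 needs a correlation very close to one, so pruning the pair beforehand would avoid the failure. These are worst-case results and do not contradict the existing simulations.

Two questions remain open. One is to close the factor $1-r$ in Theorem 2.3. The other is whether the collapse in Theorem 2.2 occurs in the hidden Markov models used for genotypes.

## A Preliminaries

### A.1 Proof of Proposition 1.1

For a finite nonnegative measure $P$, define

$$v_j(P)=\inf_f\int\big(x_j-f(x_{-j},\tilde x)\big)^2\,dP. \tag{3}$$

This functional is nonnegative, homogeneous and superadditive, hence concave.

Let $Q_j$ copy $X_{-j}$ and draw $\tilde X_j$ as an independent copy of $X_j$ given $X_{-j}$. This is a knockoff law with $v_j(Q_j)=\bar v_j$. The mixture $p^{-1}\sum_jQ_j$ proves the first claim.

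For the Gaussian example take $\Sigma^{-1}=(I+\mathbf 1\mathbf 1^\top)/2$, so that $\bar v_j=1$. Since $S\preceq2\Sigma$,

$$\tfrac12\sum_js_j\le\lambda_{\max}(S^{1/2}\Sigma^{-1}S^{1/2})\le2 .$$

Hence $\sum_jv_j\le8$. Rescaling to unit variances leaves the ratios unchanged.

For the binary example let $k=\lfloor(p-1)/2\rfloor$, and let $X$ be uniform on the points with $k$ or $k+1$ positive coordinates. Then $\bar v_j=2\binom{p-1}{k}/\binom{p+1}{k+1}\ge1/2$. If $X$ and $\tilde X$ differed in two coordinates, swaps would produce three different numbers of positive coordinates. So they differ in at most one, and $\sum_jv_j\le\mathbb E\|X-\tilde X\|^2\le4$. ∎

### A.2 Two lemmas about power

**Lemma A.1.** *Let $Y\mid X\sim\mathcal N(X\beta,\sigma^2)$ with $\|\beta\|_\infty\le1$. For every knockoff law, every feature statistic and every $J\subset\{1,\dots,p\}$,*

$$(1-q)\,\mathbb E|\hat S|\le p-|J|+\sqrt{2p\Big(\log2+\frac n{4\sigma^2}\sum_{j\in J}s_j\Big)}.$$

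*In particular, knockoffs are powerless in the linear setting if $p-|J|=o(p)$ and $n\max_{j\in J}s_j\to0$.*

*Proof.* Let $\mathbb P_0$ be the law of the data when the mean of $Y$ is replaced by $X_{-J}\beta_{-J}+\frac12(X_J+\tilde X_J)\beta_J$. Since $X-\tilde X$ has mean zero and covariance $2S$,

$$D(\mathbb P\,\|\,\mathbb P_0)=\frac n{4\sigma^2}\sum_{j\in J}s_j\beta_j^2 .$$

List the nonzero $W_j$, $j\in J$, by decreasing magnitude, breaking ties by index. Let $R\ge0$ be the largest partial sum of their signs, including the empty sum.

The law $\mathbb P_0$ is invariant under swaps in $J$. So under $\mathbb P_0$, given $|W|$, these signs are independent and uniform. By the reflection principle, $R$ is stochastically dominated by the absolute value of a sum of $p$ uniform signs. Hence $\mathbb E_0e^{\lambda R}\le2e^{\lambda^2p/2}$ for $\lambda>0$.

The Donsker–Varadhan inequality states that $\lambda\mathbb ER\le D(\mathbb P\|\mathbb P_0)+\log\mathbb E_0e^{\lambda R}$. Optimizing over $\lambda$ gives

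$$\mathbb ER\le\sqrt{2p\,(\log2+D(\mathbb P\|\mathbb P_0))}.$$

Finally, at least $|\hat S|-(p-|J|)$ indices of $J$ have $W_j\ge\hat t$, and at most $q|\hat S|$ have $W_j\le-\hat t$. Therefore $R\ge(1-q)|\hat S|-(p-|J|)$. ∎

For features with unit variances, put $a_j=1-|1-s_j|\in[0,1]$. Linear prediction of $X_j$ from $\tilde X_j$ gives

$$v_j\le1-(1-s_j)^2\le2a_j. \tag{4}$$

**Lemma A.2.** *Suppose $[X,\tilde X]$ is binary or jointly Gaussian, with mean zero and unit variances. Suppose there is a sequence $\tau=\tau_p>0$ such that*

$$\#\{j:a_j<\tau\}=o(p)\qquad\text{and}\qquad\frac pn+\frac{\|\Sigma-I\|_F^2}p=o(\tau^2).$$

*Then the knockoffs are consistent in the linear setting.*

*Proof.* Given $\beta$, the vectors $\mathbf X^\top\mathbf y/n$ and $\tilde{\mathbf X}^\top\mathbf y/n$ have means $\Sigma\beta$ and $(\Sigma-S)\beta$. In both the binary and Gaussian cases, each coordinate has variance at most $3(\beta^\top\Sigma\beta+\sigma^2)/n$.

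The coordinates of $\beta$ are centered and uncorrelated, with second moments at most one. So $\mathbb E\beta^\top\Sigma\beta\le p$ and $\mathbb E\|(\Sigma-I)\beta\|^2\le\|\Sigma-I\|_F^2$. Moreover,

$$\big|W_j-a_j|\beta_j|\big|\le\big|\mathbf X_j^\top\mathbf y/n-\beta_j\big|+\big|\tilde{\mathbf X}_j^\top\mathbf y/n-(1-s_j)\beta_j\big|.$$

It follows that

$$\mathbb E\sum_j(W_j-a_j|\beta_j|)^2=O\big(p^2/n+\|\Sigma-I\|_F^2\big)=o(p\tau^2).$$

Choose $h\to0$ so slowly that this is $o(ph^2\tau^2)$. By Markov's inequality, only $o_P(p)$ indices have $|W_j-a_j|\beta_j||\ge h\tau$. In particular, only $o_P(p)$ have $W_j\le-h\tau$.

All but $o_P(p)$ non-nulls have $a_j\ge\tau$ and $|\beta_j|\ge2h$. So all but $o_P(p)$ non-nulls have $W_j\ge h\tau$. With probability tending to one, the threshold inequality therefore holds at $t=h\tau$, and all these non-nulls are selected. ∎

## B Proofs for Section 2

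### B.1 Two facts about ME laws

We use the following result of Csiszár (1975, Theorems 2.1 and 2.2). Let $\mathcal E$ be a convex set of laws that is closed in total variation and contains a law at finite divergence from a law $P_0$. Then $D(\cdot\|P_0)$ has a unique minimizer $P^*$ on $\mathcal E$, and

$$D(Q\|P_0)\ge D(Q\|P^*)+D(P^*\|P_0)\qquad\text{for all }Q\in\mathcal E.$$

Take $\mathcal E$ to be the knockoff laws of a design with finite entropy, and $P_0$ the product of two copies of the design. Then $D(Q\|P_0)=2H(X)-H(Q)$. So if some knockoff law has finite entropy, the ME law $P^*$ exists and is unique. Writing $f^*$ for its density, every knockoff law $Q$ of finite entropy satisfies

$$D(Q\|P^*)\le H(P^*)-H(Q),\qquad\text{equivalently}\qquad-\mathbb E_Q\log f^*\le H(P^*). \tag{5}$$

The second fact is the classical exponential form of maximum entropy laws, specialized to knockoffs. For binary vectors $x,\tilde x$, define the cube $C(x,\tilde x)=\prod_j\{x_j,\tilde x_j\}$. Given $\mathcal X\subset\{-1,1\}^p$, call $(x,\tilde x)$ *admissible* if $C(x,\tilde x)\subset\mathcal X$.

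**Lemma B.1.** *Let $\phi:\mathcal X\to\mathbb R$. Let $P$ be the probability law on admissible pairs for which $P(x,\tilde x)$ is proportional to the exponential of the average of $\phi$ over $C(x,\tilde x)$. Then $P$ is the ME law for its first marginal.*

*Proof.* Swaps preserve the cube, so $P$ is a knockoff law. Absorb the normalizing constant into $\phi$. Let $Q$ be any knockoff law with the same first marginal. Under $Q$, given the cube, $X$ is uniform on it. Hence $Q$ is supported on admissible pairs, and $\mathbb E_Q\log P=\mathbb E\phi(X)=\mathbb E_P\log P$. This gives $H(Q)=H(P)-D(Q\|P)$. ∎

### B.2 Proof of Theorem 2.1

Let $Q$ set $\tilde T=T$ and draw $(Z,\tilde Z)$ from $f_T$. This is a knockoff law with finite entropy $H(Q)=H(T)+\sum_t\pi_tH(f_t)$. So the ME law $P^*$ exists and is unique. Put

$$\varepsilon=P^*(\tilde T\ne T),\qquad\gamma=H(P^*)-H(Q)<\infty .$$

*Step 1: an upper bound on $\gamma$.* Under $P^*$, the law of $(Z,\tilde Z)$ given $T=t$ is a knockoff law for $Z\mid T=t$. By the chain rule its entropy is finite, because $H(P^*)$ is finite and $T,\tilde T$ are binary. Applying (5) within each class gives

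$$-\mathbb E_{P^*}\log\big(\pi_Tf_T(Z,\tilde Z)\big)\le H(Q).$$

By swap invariance, the same holds with $\tilde T$ in place of $T$. Define

$$g(t,\tilde t,z,\tilde z)=\sqrt{\pi_tf_t(z,\tilde z)\,\pi_{\tilde t}f_{\tilde t}(z,\tilde z)}.$$

Averaging the two inequalities gives $-\mathbb E_{P^*}\log g\le H(Q)$, that is, $\mathbb E_{P^*}\log(f^*/g)\le-\gamma$.

The function $g$ has mass $1$ on $\{t=\tilde t\}$ and mass $\kappa$ on $\{t\ne\tilde t\}$. The log-sum inequality on these two sets yields

$$\varepsilon\log\frac\varepsilon\kappa+(1-\varepsilon)\log(1-\varepsilon)\le-\gamma. \tag{6}$$

If $\kappa=0$, this forces $\varepsilon=0$ and we are done. Assume $\kappa>0$.

*Step 2: the upper bound on $\varepsilon$.* Since $Q(\tilde T=T)=1$, (5) and data processing give $\gamma\ge D(Q\|P^*)\ge-\log(1-\varepsilon)$. Substituting in (6),

$$\varepsilon\log\frac{\varepsilon}{\kappa(1-\varepsilon)}\le0 .$$

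Hence $\varepsilon\le\kappa/(1+\kappa)$.

*Step 3: the lower bounds on $\varepsilon$.* Modify $Q$ by drawing $\tilde T$ as an independent copy of $T$ given $(Z,\tilde Z)$. Both $f_t$ are swap invariant, so the result is a knockoff law. Its entropy is $H(Q)+H_Q(T\mid Z,\tilde Z)$.

The entropy of a Bernoulli$(\eta)$ variable is at least $(2\log2)\min(\eta,1-\eta)$. Therefore $\gamma\ge(2\log2)\theta$. By (6) and the inequality $1+\log x\le2\sqrt x$,

$$(2\log2)\,\theta\le\varepsilon\log(\kappa/\varepsilon)+\varepsilon\le2\sqrt{\varepsilon\kappa}.$$

Since $(\log2)^2>1/3$, we obtain $\varepsilon\ge\theta^2/(3\kappa)$. Finally, Cauchy–Schwarz applied to the minimum and maximum of $\pi_+f_+$ and $\pi_-f_-$ gives $\kappa\le2\sqrt\theta$. ∎

### B.3 Proof of Theorem 2.2

Put $\Lambda=I-\mu\mu^\top$, and form $G_S$ from $\Lambda$. A Gaussian law maximizes entropy for a given covariance. So $f_t$ is the density of $\mathcal N(t(\mu,\mu),G_S)$, where $S$ is the ME matrix for $\Lambda$. Let

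$$\Delta^2=(\mu,\mu)^\top G_S^{-1}(\mu,\mu)=2\mu^\top(2\Lambda-S)^{-1}\mu .$$

Then $\kappa=e^{-\Delta^2/2}$ and $\theta=\Phi(-\Delta)\ge e^{-\Delta^2/2}/(\sqrt{2\pi}(1+\Delta))$. Theorem 2.1 gives

$$\frac{e^{-\Delta^2/2}}{19(1+\Delta)^2}\le\varepsilon_d\le e^{-\Delta^2/2}. \tag{7}$$

By symmetry and uniqueness, $S=2xI$. The value $x\in(0,1-\rho)$ maximizes $d\log x+(d-1)\log(1-x)+\log(1-\rho-x)$. With $u=1-\rho-x$, this gives

$$\Delta^2=\frac\rho u,\qquad\frac1u=\frac dx-\frac{d-1}{1-x}. \tag{8}$$

*The case $\rho<1/2$.* Since $u<1-x$, (8) gives $d/x\ge d/(1-x)$, so $x\le1/2$. Hence $\Delta^2\le2\rho/(1-2\rho)$.

*The case $\rho=1/2$.* Now (8) reads

$$\frac1u=\frac{2du}{1/4-u^2}+\frac1{1/2+u}.$$

This implies first that $u\le(8d)^{-1/2}$, and then that $8du^2\to1$. Hence $\Delta^2\sim\sqrt{2d}$.

*The case $\rho>1/2$.* Since $x<1-\rho$, we have $1/u\ge d/(1-\rho)-d/\rho$. Thus $\Delta^2\ge2c_\rho d$ and $u=O(1/d)$. Substituting $x=1-\rho-O(1/d)$ in (8) gives $\Delta^2=2c_\rho d+O(1)$.

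In each case the claim follows from (7).

*A law that protects every feature.* Use $S=(1-\rho)I$ within each class, and draw $\tilde T$ as an independent copy of $T$ given $(Z,\tilde Z)$. As in Step 3 above, this is a knockoff law. Here $G_S\succeq(1-\rho)I$ and $G_S^{-1}(\mu,\mu)=(\mu,\mu)/(1-\rho)$.

The best prediction of $T$ from $(Z,\tilde Z)$ has error probability $\Phi(-\sqrt{2\rho/(1-\rho)})$, and $\tilde T$ adds no information. The expected conditional variance of $T$ is at least twice this probability.

Given all other variables, $Z_j$ has a density $e^{-V}$ proportional to a Gaussian density times $1/(1+e^{-2\tilde T\ell})$, where $\ell=\mu^\top(z+\tilde z)/(1-\rho)$. Therefore

$$V''\le\frac1{1-\rho}+\frac{\mu_j^2}{(1-\rho)^2}\le\frac1{(1-\rho)^2}.$$

By the Cramér–Rao inequality for location, the conditional variance is at least $1/\mathbb EV''\ge(1-\rho)^2$. ∎

### B.4 Proof of Theorem 2.3

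Let $P^*$ be the ME law of a binary design, and put $\varepsilon_j=P^*(\tilde X_j\ne X_j)$. We first show that $v_j=2\varepsilon_j$.

Let $U=(X_{-j},\tilde X_{-j})$. Given $U$, the variables $X_j$ and $\tilde X_j$ have the same law, and that law is unchanged by swaps within $U$. So redrawing $\tilde X_j$ as an independent copy of $X_j$ given $U$ produces a knockoff law. This strictly increases entropy unless the two were already independent given $U$. They are therefore conditionally i.i.d. under $P^*$, and

$$v_j=\mathbb E\operatorname{Var}(X_j\mid U)=\tfrac12\mathbb E(X_j-\tilde X_j)^2=2\varepsilon_j .$$

*Part 1.* Put $\eta=\mathbb P(X_j=1\mid X_{-j})$, and define $Q$ as follows. It copies $X_{-j}$. Given $X_{-j}$, it assigns mass $\min(\eta,1-\eta)$ to each of $(X_j,\tilde X_j)=(1,-1)$ and $(-1,1)$. With the remaining probability, both equal the more likely value.

This is a knockoff law with $Q(\tilde X_j\ne X_j)=2r_j$. Also $H(P^*)\le H(X)+p\log2$ and $H(Q)\ge H(X)$. By (5) and data processing,

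$$p\log2\ge D(Q\|P^*)\ge2r_j\log(1/\varepsilon_j)-\log2 .$$

This proves the bound for $\varepsilon_j$, and so for $v_j$.

*Part 2.* Write $r=1/(m+1)$ with $m\ge2$ an integer. Let $d=p-1$ and $X=(T,Z)$. Let $B\subset\{-1,1\}^d$ consist of the points whose number of positive coordinates is divisible by $m$, and set

$$\mathcal X=\big(\{1\}\times\{-1,1\}^d\big)\cup\big(\{-1\}\times B\big).$$

With $\lambda=m(d-d^{2/3})\log2$, define

$$\phi(1,z)=-\lambda\big(\mathbb 1_B(z)-1/m\big),\qquad\phi(-1,z)=d\log2 .$$

Our design is the first marginal of the law in Lemma B.1, so that law is its ME law. No two points of $B$ differ in exactly one coordinate. The admissible pairs therefore have the following unnormalized weights.

- If $t=\tilde t=-1$, then $z=\tilde z\in B$, and the weight is $2^d$.
- If $t\ne\tilde t$, then $z=\tilde z\in B$, and the weight is $2^d\cdot2^{-md/2+(m-1)d^{2/3}/2}$.
- If $t=\tilde t=1$, the weight is $e^{-\lambda(F-1/m)}$, where $F$ is the fraction of $C(z,\tilde z)$ lying in $B$.

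Suppose $z$ and $\tilde z$ differ in $\ell$ coordinates. Expanding $\mathbb 1_B$ in $m$th roots of unity gives $|F-1/m|\le\cos(\pi/m)^\ell$. So the third weight is $1+o(1)$, uniformly over $\ell\ge\sqrt d$.

For fixed $z$, at most $(d+1)^{\sqrt d}$ points $\tilde z$ have $\ell<\sqrt d$. Each has weight at most $e^{\lambda/m}=2^{d-d^{2/3}}$, so together they contribute $o(2^d)$.

Consequently every $x\in\mathcal X$ has total weight $(1+o(1))2^d$, uniformly in $x$. The design is thus uniform on $\mathcal X$ up to a factor $1+o(1)$. Since $|B|/2^d\to1/m$, we get $r_1\to1/(m+1)$. The second weight gives $\varepsilon_1=2^{-(m/2+o(1))p}$, and $m=(1-r)/r$. ∎

### B.5 Proof of Theorem 2.4

*The design.* Choose integers $K\to\infty$ so slowly that $K\log n=o(p)$ and $K^6p=o(n)$. Put $b=\lfloor p/(K+2)\rfloor$, so that $b/\log n\to\infty$. Partition the features into blocks $B_1,\dots,B_K$ of size $b$ and a remaining block $B_0$. Then $|B_0|\ge2b$ and $|B_0|=o(p)$.

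Call a block *odd* if the product of its coordinates is $-1$, and *even* otherwise. Let $X$ be uniform on the set $\mathcal X$ of points with at most one odd block. A point has type $k$ if $B_k$ is odd, and type $\varnothing$ if no block is odd. The $K+2$ types are equally likely.

Given the type, the blocks are independent and each is uniform on a parity class. Once $b\ge3$, it follows that $\mathbb EX=0$ and $\Sigma=I_p$.

*ME knockoffs are powerless.* If $x$ and $\tilde x$ differ in two blocks, their cube contains a point with two odd blocks. So a pair of distinct points is admissible exactly when they differ within a single block $B_k$ and all other blocks are even. Half of its cube then has type $k$, and half has type $\varnothing$.

For positive numbers $u,u_0,\dots,u_K$, define on admissible pairs

$$P(\tilde x\mid x)=\begin{cases}u^2&\text{if }\tilde x=x\text{ has type }\varnothing,\\ u_k^2&\text{if }\tilde x=x\text{ has type }k,\\ uu_k&\text{if }x\text{ and }\tilde x\text{ differ within }B_k.\end{cases}$$

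Put $N_k=2^{|B_k|}-1$ and $y_k=N_kuu_k$. These probabilities sum to one precisely when

$$u_k^2+y_k=1\quad(0\le k\le K),\qquad u^2+\sum_{k=0}^Ky_k=1. \tag{9}$$

A solution exists. For each $u\ge0$, the first equations determine positive $u_k$ continuously. The left side of the last equation is then $0$ at $u=0$ and exceeds $1$ at $u=1$. By Lemma B.1, with $\phi=2\log u$ on type $\varnothing$ and $\phi=2\log u_k$ on type $k$, the solution gives the ME law.

Fix $k\ge1$. By (9), $u_0^2=1-y_0\ge y_k$. Since $y_0,u_k\le1$,

$$y_k=y_0\frac{N_ku_k}{N_0u_0}\le\frac{2^{-b}}{\sqrt{y_k}},\qquad\text{so}\qquad y_k\le2^{-2b/3}.$$

Given any $x$, block $B_k$ changes with probability at most $y_k$. Hence $s_j=2\,\mathbb P(\tilde X_j\ne X_j)\le2^{1-2b/3}=o(1/n)$ for every $j\notin B_0$. Lemma A.1 applies with $J$ the complement of $B_0$.

*MVR knockoffs are consistent.* Let $Q_k$ redraw block $B_k$ uniformly when all other blocks are even, and copy everything else. On that event, the coordinates of $B_k$ are independent uniform signs given the other blocks. So $Q_k$ is a knockoff law, and $v_j(Q_k)=2/(K+2)$ for $j\in B_k$.

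By concavity, the average of $Q_0,\dots,Q_K$ has $v_j\ge2/(K+2)^2$ for all $j$. By (4), every MVR law therefore satisfies

$$\sum_j\frac1{a_j}\le2\sum_j\frac1{v_j}\le p(K+2)^2 .$$

With $\tau=K^{-3}$, at most $\tau p(K+2)^2=o(p)$ indices have $a_j<\tau$. Also $p/n=o(\tau^2)$. Lemma A.2 applies. ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 3.1

The knockoff laws form a compact polytope on which each $v_k$ is continuous. By Proposition 1.1 the loss is finite somewhere, so MVR laws exist and have all $v_k>0$. Let $P$ be one, and take expectations under $P$.

*Step 1: a swap-invariant cost.* Let $\xi_k=X_k-\mathbb E[X_k\mid X_{-k},\tilde X]$, viewed as a function on the support of $P$. It is unchanged by swapping any coordinate other than $k$. Let $\tilde\xi_k$ be its composition with the swap of coordinate $k$. Then

$$\Gamma=\sum_{k=1}^p\frac{\xi_k^2+\tilde\xi_k^2}{2v_k^2}$$

is invariant under all swaps.

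A binary variable with success probability $\eta$ has variance and mean absolute deviation both equal to $4\eta(1-\eta)$. So $\mathbb E|\xi_k|=\mathbb E|\tilde\xi_k|=v_k$, and

$$\mathbb E\sqrt\Gamma\le\sum_k\frac{\mathbb E|\xi_k|+\mathbb E|\tilde\xi_k|}{\sqrt2\,v_k}=\sqrt2\,p. \tag{10}$$

*Step 2: a perturbation where the cost is small.* Fix $j$ and let $A=\{v_j^2\Gamma\le4\}$. Let $P_A$ be the unnormalized restriction of $P$ to $A$. Let $Q_A$ be the measure with the same $X$-marginal that copies $X_{-j}$ and draws $\tilde X_j$ as an independent copy of $X_j$ given $X_{-j}$, under that marginal.

Both measures are swap invariant. So $P_t=P-tP_A+tQ_A$ is a knockoff law for $0\le t\le1$. By superadditivity of (3),

$$v_k(P_t)\ge v_k(P-tP_A)+t\,v_j(Q_A)\,\mathbb 1\{k=j\}.$$

The functional $v_k$ is a finite sum over values of $(x_{-k},\tilde x)$. Each term has the form $\sum_xw_xx^2-(\sum_xw_xx)^2/\sum_xw_x$, where $w_x$ is the mass at $x_k=x$. When the total mass is positive, the derivative of this term in $w_x$ is the squared residual at $x$. Terms with zero mass remain zero along $P-tP_A$. Therefore

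$$v_k(P-tP_A)=v_k-t\,\mathbb E[\xi_k^2\mathbb 1_A]+o(t).$$

Since $A$ is swap invariant, $\sum_k\mathbb E[\xi_k^2\mathbb 1_A]/v_k^2=\mathbb E[\Gamma\mathbb 1_A]$. Optimality of $P$ now gives

$$0\le\sum_k\frac1{v_k(P_t)}-\sum_k\frac1{v_k}\le t\Big(\mathbb E[\Gamma\mathbb 1_A]-\frac{v_j(Q_A)}{v_j^2}\Big)+o(t).$$

Hence $v_j(Q_A)\le v_j^2\,\mathbb E[\Gamma\mathbb 1_A]$.

*Step 3: conclusion.* Let $f(X_{-j})\in[-1,1]$ be the conditional mean of $X_j$ given $X_{-j}$ under $P_A$, set to zero where it is undefined. By construction, $v_j(Q_A)=\mathbb E[(X_j-f)^2\mathbb 1_A]$. Since $(X_j-f)^2\le4$,

$$\bar v_j\le\mathbb E(X_j-f)^2\le v_j^2\,\mathbb E[\Gamma\mathbb 1_A]+4P(A^c)=\mathbb E\min(v_j^2\Gamma,4)\le2v_j\,\mathbb E\sqrt\Gamma .$$

By (10), this is at most $2\sqrt2\,p\,v_j$.

For values in $\{0,\dots,K\}$, let $X_k'$ be an independent copy of $X_k$ given $(X_{-k},\tilde X)$. Differences are integers, so

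$$\mathbb E|\xi_k|\le\mathbb E|X_k-X_k'|\le\mathbb E(X_k-X_k')^2=2v_k .$$

The bound (10) becomes $2\sqrt2\,p$. Replacing $4$ by $K^2$ in Steps 2 and 3, with $f\in[0,K]$, gives $\bar v_j\le Kv_j\mathbb E\sqrt\Gamma\le2\sqrt2\,Kp\,v_j$. ∎

### C.2 Proofs of Proposition 3.2 and Corollary 3.3

Let $M=(2\Sigma-S)^{-1}$ at the MVR solution. Stationarity gives $(M^2)_{jj}=s_j^{-2}$, so every row of $SM$ has unit Euclidean norm.

Let $J$ be the complement of $\{i,k\}$, and let $S_J$ be $S$ with the entries outside $J$ set to zero. Define $y_k=1$ and $y_j=-\alpha_j$ for $j\ne k$, and put $z=(2\Sigma-S+S_J)y$. Then $Mz=y+MS_Jy$. Since $M\succ0$,

$$\sum_{j\in J}s_jy_j^2\le y^\top S_Jy+y^\top S_JMS_Jy=y^\top S_JMz\le\|z\|_2\sum_{j\in J}|y_j| .$$

It remains to bound $\|z\|_2$. The variable $Xy$ is the regression residual of $X_k$, so $\Sigma y=\bar v_ke_k$, where $e_k$ is the $k$th basis vector. Thus

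$$z=(2\bar v_k-s_k)e_k+\alpha_is_ie_i .$$

Also $s_k+\alpha_i^2s_i\le y^\top Sy\le2y^\top\Sigma y=2\bar v_k$. Hence $\|z\|_2\le2\bar v_k\sqrt{1+\alpha_i^{-2}}$, which proves the proposition.

For the corollary take $k=p$ and $i=p-1$. Then $\alpha_i=1/\omega$, $\alpha_j=\delta c_j/\omega$ for $j\le d$, and $\bar v_k=\delta^2/\omega^2$. Substitution gives the displayed inequality. For $j\le d$, the $\sigma$-field generated by $X_{-j}$ is the same for all $\delta>0$, so $\bar v_j>0$ is constant. Finally, $v_j\le2s_j$, and $\omega\to1$ as $\delta\to0$. ∎

### C.3 Proof of Proposition 3.5

Let $M=(2\Sigma-S)^{-1}$ at the ME solution. Stationarity gives $M_{jj}=1/s_j$. Therefore

$$\frac1{v_j}=(G_S^{-1})_{jj}=\tfrac12\Big(M_{jj}+\frac1{s_j}\Big)=\frac1{s_j},\qquad\operatorname{Tr}(2\Sigma M)=p+\operatorname{Tr}(SM)=2p. \tag{11}$$

The eigenvalues of $2\Sigma^{1/2}M\Sigma^{1/2}$ are at least one and sum to $2p$. So each is at most $p+1$. Hence $M\preceq\frac{p+1}2\Sigma^{-1}$. The claim follows because $(\Sigma^{-1})_{jj}=1/\bar v_j$. ∎

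### C.4 Proof of Theorem 3.4

Here $\omega^2=1+2\delta^2$ and $\|\Sigma-I\|_F^2=2(1+\delta^2)/\omega^2\le2$. Let $J=\{1,\dots,d\}$. For $j\in J$, conditioning on $X_{-j}$ reveals only $d^{-1/2}X_j+\zeta$ about $X_j$, so $\bar v_j=d/(d+1)$. By symmetry and uniqueness, the MVR and ME values of $s_j$ are each constant on $J$.

*MVR knockoffs.* Corollary 3.3 gives $s_j\le2\sqrt{2d}\,\delta=o(1/n)$ for $j\in J$. By Lemma A.1 they are powerless.

*A feasible matrix.* Let $S'=\operatorname{diag}(\mathbf 1_d,0,0)$. For $y\in\mathbb R^p$, put $t=\delta y_p/\omega$. Since $\|c\|_2=1$,

$$y^\top\Sigma y=\operatorname{Var}(Xy)\ge\|y_J+tc\|_2^2+t^2\ge\tfrac12\|y_J\|_2^2 .$$

Thus $S'\preceq2\Sigma$.

*SDP knockoffs.* Comparison with $S'$ shows that every SDP solution has $\sum_j|1-s_j|\le2$. So at most two indices have $a_j<1/8$.

*ME knockoffs.* By (11),

$$\sum_{j\in J}\frac1{s_j}=\operatorname{Tr}(S'M)\le\operatorname{Tr}(2\Sigma M)=2p .$$

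For $p\ge4$, this gives $v_j=s_j\ge d/(2p)\ge1/4$ on $J$. By (4), $a_j\ge1/8$ on $J$.

For both SDP and ME knockoffs, Lemma A.2 applies with $\tau=1/8$. ∎
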